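\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\title{The Monge problem for analytic costs:\\ transport rays and Nikodym sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent Abstract:\\
We study the Monge problem for a real-analytic cost and compactly supported measures, the first of which is absolutely continuous. We prove that an optimal map always exists if transport rays are present whenever a local analytic potential touches the cost along two disjoint sheets, contact being understood up to sets of density zero. Conversely, rays are necessary when the contact is a true minimum. This gives a necessary and sufficient condition, for every analytic cost, for the solvability of all problems having an analytic Kantorovich potential. The restriction on the potential is removed when the mixed Hessian has constant rank. It is also removed for targets of smaller dimension than the source, if the target is a surface or if the kernel of the mixed Hessian has dimension at most one. Necessity follows from a characterization of the analytic families which have Nikodym sets. In particular, for each $n$ there is a polynomial cost on $\R^n\times\R^2$ for which optimal maps can fail to exist.
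\end{small}

\bigskip

Given a cost $c(x,y)$ and probability measures $\mu_0$ and $\mu_1$, the problem of Monge asks for a map $F$ which sends $\mu_0$ to $\mu_1$ and makes $\int c(x,F(x))d\mu_0$ as small as possible. Which costs guarantee a solution as soon as $\mu_0$ is absolutely continuous?

Two mechanisms are classical. The first is the twist condition, that is the injectivity of $y\mapsto\partial_xc(x,y)$. It prevents the mass at a point from splitting, see \cite{Br,GM,Le}. The second goes back to Sudakov \cite{Su} and applies to distances. Mass may split, but whole curves of sources, the transport rays, share the same destinations, and the splitting can be undone along these curves. Existence was established in \cite{EG,CFM,TW} for the Euclidean distance, and in \cite{CD} for all norms. Bernard and Buffoni \cite{BB} treated Finsler distances and isolated the structure behind the second mechanism. The Kantorovich potential is a subsolution of a Hamilton--Jacobi equation, the rays are characteristics, and their Lipschitz dependence yields a Fubini theorem.

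Less is known for other costs. Dumont, Lacombe and Vialard \cite{DLV} obtain optimal maps for costs which factor through a projection. Moameni \cite{Mo} shows that optimal plans lie on finitely many graphs when $y\mapsto\partial_xc$ has bounded multiplicity. McCann, Pass and Warren \cite{MPW} give a non-degenerate untwisted cost with optimal plans which are not maps. The theory of McCann and Pass \cite{MP} for unequal dimensions assumes twist.

The purpose of this paper is to show that, for analytic costs, there is no third mechanism. If an analytic potential allows mass to split and has no rays, then some Monge problem has no solution. In the other direction, the existence of rays need only be tested on analytic potentials, provided that minima are taken in a slightly weaker sense. For this we follow the point of view of \cite{BB}. No Hamiltonian is given in advance, but a system of Hamilton--Jacobi equations can be extracted from any plan which splits mass. Its analytic solutions have rays, and we show that the Kantorovich potential inherits them.

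The negative result rests on Nikodym sets. Nikodym \cite{Ni} found a planar set of positive measure each point of which lies on a line meeting the set nowhere else. A set of this kind was used in \cite{AKP} to exhibit the gap in Sudakov's argument. Versions are known for hyperplanes \cite{Fa} and for rectifiable plane curves \cite{CC}, see also \cite{Wi} for related null sets. We determine exactly which analytic families have one.

\section{Introduction}

Throughout, $M$ and $N$ are real-analytic manifolds of dimensions $n\geq1$ and $m\geq1$, not necessarily connected, and $c:M\times N\to\R$ is real-analytic. A pair $(\mu_0,\mu_1)$ is \emph{admissible} if $\mu_0$ and $\mu_1$ are compactly supported probability measures on $M$ and $N$, and $\mu_0$ is absolutely continuous. An \emph{optimal map} is a Borel map $F$ such that $(Id\times F)_\sharp\mu_0$ minimizes $\int c\,d\pi$ among the measures $\pi$ with marginals $\mu_0$ and $\mu_1$. Such measures are called plans. The cost is \emph{solvable} if every admissible pair has an optimal map.

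\subsection{Sheets, rays and forks}

A point $x$ is an \emph{approximate minimum} of an analytic function $f$ if the set $\{f<f(x)\}$ has Lebesgue density zero at $x$. Equivalently, $f$ is constant near $x$, or the first non-zero homogeneous term in the Taylor series of $f-f(x)$ is non-negative. Such a point is critical, with a non-negative Hessian.

\begin{defn}
Let $v$ be analytic on a non-empty open set $U\subset M$. A \emph{sheet} of $v$ is an analytic submanifold $S\subset U\times N$ such that the projection $S\to U$ is a surjective submersion, and such that $x$ is an approximate minimum of $c(\cdot,y)-v$ for each $(x,y)\in S$. The sheet is \emph{minimizing} if $x$ is always a point of minimum of $c(\cdot,y)-v$ on $U$.

The sheet is \emph{ruled} if there are a non-empty open set $S'\subset S$, a number $\epsilon>0$, and a nowhere vanishing analytic vector field on an open subset of $U$, with flow $\Phi_t$, such that $\Phi_t(x)$ is a critical point of $c(\cdot,y)-v$ for all $(x,y)\in S'$ and $|t|<\epsilon$.

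A \emph{fork} is a pair of disjoint sheets of the same function $v$, at least one of which is not ruled. It is \emph{minimizing} if both sheets are.
\end{defn}

The orbits of $\Phi_t$ are the transport rays. It is essential that they do not depend on $y$. An open piece of a sheet which is not ruled is not ruled either. A twisted cost has no two disjoint sheets. For an analytic Finsler distance, away from the diagonal and the cut locus, every sheet is ruled by the calibrated curves of \cite{BB}.

\subsection{Existence and non-existence of optimal maps}

\begin{thm}\label{suff}
An analytic cost which has no fork is solvable.
\end{thm}

Let $X$ be a compact neighborhood of the support of $\mu_0$, and let $Y$ be the support of $\mu_1$. For $u\in C(X)$ we put
$$
\psi(y)=\min_X\big(c(\cdot,y)-u\big),\qquad \Delta(x,y)=c(x,y)-u(x)-\psi(y)\geq0,
$$
and we denote by $\Gamma$ the zero set of $\Delta$ in $X\times Y$. We call $u$ a \emph{Kantorovich potential} if some plan is concentrated on $\Gamma$. The optimal plans are then exactly those concentrated on $\Gamma$. The potential is said to be analytic if it is analytic in the interior of $X$.

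\begin{thm}\label{nec}
For an analytic cost, the following are equivalent.
\begin{enumerate}
\item There is no minimizing fork.
\item Every admissible pair with an analytic Kantorovich potential has an optimal map.
\end{enumerate}
In particular, a cost with a minimizing fork is not solvable.
\end{thm}

The only costs left undecided are those which have forks, none of them minimizing. This does not happen in the following cases. We view the mixed Hessian $\partial_{xy}c$ as a linear map $T_yN\to T_x^*M$.

\begin{thm}\label{exact}
Let $c$ be analytic, and assume one of the following:
\begin{itemize}
\item[(a)] the rank of $\partial_{xy}c$ is constant;
\item[(b)] $m<n$, and this rank is everywhere at least $m-1$;
\item[(c)] $m=2<n$.
\end{itemize}
Then $c$ is solvable if and only if it has no minimizing fork.

In case (a), this means that the rank is less than $n$ or that $c$ is twisted. If $m=1<n$, it always holds. In case (c), it fails exactly when, in some local coordinates $y=(s,r)$ and near some point of the hypersurface $r=R(x,s)$,
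\begin{equation}\label{normal}
c(x,y)=v(x)+\psi(y)+b(x,y)\big(r-R(x,s)\big)^{2j},
\end{equation}
where $j\geq1$, all functions are analytic, $b>0$, and $R$ is effective in the sense defined below.
\end{thm}

We do not know whether the absence of minimizing forks is sufficient for every analytic cost. Section \ref{cases} shows that a fork which is not minimizing can be harmless, and that rays are not sufficient for $C^\infty$ costs.

\subsection{Nikodym sets}

Let $R(x,s)$ be an analytic map from a connected open set $\Omega\subset\R^n\times\R^d$ to $\R^e$. We call $R$ \emph{effective} if, for some $L$, the jet $x\mapsto(\partial_s^\alpha R(x,s))_{|\alpha|\leq L}$ is an immersion at one point of $\Omega$, and hence at almost every point. This says that the graph of $R(x,\cdot)$ really depends on $n$ parameters.

\begin{thm}\label{nik}
Let $R$ be analytic on a product $U\times V$ of connected open sets. Then $R$ is effective if and only if there are a compact set $A\subset U$ of positive measure and a continuous map $s:A\to V$ such that
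$$
R(x',s(x))\neq R(x,s(x))\quad\text{for all }x\neq x'\text{ in }A.
$$
\end{thm}

The case $R=x_1+x_2s$ is that of Nikodym. The map $R=x_1+x_2s+\dots+x_ns^{n-1}$ is effective, so the cost
$$
c(x,(s,r))=(r-x_1-x_2s-\dots-x_ns^{n-1})^2
$$
on $\R^n\times\R^2$ has a minimizing fork. It is not solvable, although its mixed Hessian has rank at most two and $n$ is arbitrary.

\subsection{General conventions}

Lebesgue measure is denoted by $|\cdot|$. We call \emph{definable} the sets of the o-minimal structure $\R_{\rm an}$, that is the globally subanalytic sets. We work in small coordinate boxes, beyond whose closures all the maps involved extend analytically. Any set described from these maps by equations, inequalities and quantifiers is then definable. We use two facts.

\smallskip\noindent\textbf{Cells} (see \cite{DM}). A definable set has a finite cylindrical decomposition into cells which are analytic submanifolds. If $D\subset\R^n\times\R^{m}$ is such a cell and its projection on $\R^n$ is open then, after a permutation of the last $m$ coordinates, $D$ is the graph of an analytic map $R(x,s)$ defined on an open set with connected fibres over $x$.

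\smallskip\noindent\textbf{Arcs.} Let $C$ be a bounded definable open set and let $E\subset C\times C$ be definable. Assume that $z$ is an accumulation point of the fibre $E_z$ for a dense set of $z$. Then each point of $C$, outside a definable set with empty interior, has a neighborhood $C'$ with an analytic map $\varphi:C'\times\,]-\epsilon,\epsilon[\,\to C$ such that $\varphi(z,0)=z$ and $\varphi(z,t)\in E_z-\{z\}$ for $t>0$.

\smallskip
To obtain the second fact, use definable choice \cite{DM} to select a point of $E_z$ at distance $t$ from $z$, for small $t>0$. By cell decomposition, this selection is analytic for generic $z$. Paw\l ucki's Puiseux theorem with parameters \cite{Pa} says that, after a substitution $t\mapsto t^l$, a bounded definable analytic map extends analytically to $t=0$ near a generic $z$.

Sections \ref{plans} to \ref{rays} prove Theorem \ref{suff} and the implication $1\Rightarrow2$ of Theorem \ref{nec} together. Theorem \ref{nik} is proved in section \ref{nikodym}, the converse implication in section \ref{nomap}, and Theorem \ref{exact} in section \ref{cases}.

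\section{Transport plans}\label{plans}

We fix an admissible pair and a Kantorovich potential $u$. By duality \cite[Theorem 5.10]{Vi}, there is one of the form $\min_{y\in Y}(c(\cdot,y)-\psi(y))$, and it is locally semi-concave. For Theorem \ref{nec} we take the given analytic potential. We write $\nu\to\lambda$ if some non-negative measure on $\Gamma$ has marginals $\nu$ and $\lambda$. The next two sections establish the following exchange property.

\begin{prop}\label{exchange}
Assume that there is no fork, or that $u$ is analytic and there is no minimizing fork. Let $0\neq\nu\leq\mu_0$, and suppose that $\nu\to\lambda_0$ and $\nu\to\lambda_1$, where $\lambda_0$ and $\lambda_1$ are concentrated on disjoint Borel sets $V_0$ and $V_1$. Then there is a non-zero $g\in L^\infty(\nu)$ such that, for both choices of sign,
$$
(1\pm g)\nu\to\lambda_0,\qquad(1\mp g)\nu\to\lambda_1 .
$$
\end{prop}

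Let us deduce that an optimal map exists. The use of extreme points is borrowed from Lindenstrauss's proof of Lyapunov's theorem \cite{Li}.

Suppose that $\mu_0|_E\to\mu_1|_V$, and that $V$ is the disjoint union of two Borel sets $V_0$ and $V_1$. Consider the functions $\rho\in L^\infty(\mu_0|_E)$ with $0\leq\rho\leq1$ and
$$
\rho\,\mu_0|_E\to\mu_1|_{V_0},\qquad(1-\rho)\,\mu_0|_E\to\mu_1|_{V_1}.
$$
They form a non-empty convex set, which is weak-$*$ compact because $\Gamma$ is compact. Let $\rho$ be an extreme point, and put $\rho'=\min(\rho,1-\rho)$. If $\rho'\neq0$, each of the two transports contains a part with first marginal $\nu=\rho'\mu_0|_E$. By Proposition \ref{exchange}, both functions $\rho\pm g\rho'$ belong to our convex set, which is impossible. So $\rho$ is an indicator function, and $E$ splits into Borel sets $E_0$ and $E_1$ with $\mu_0|_{E_i}\to\mu_1|_{V_i}$.

Now take nested finite Borel partitions of $Y$ whose mesh tends to zero. Repeating the previous step, we obtain nested partitions of $X$ into sets $E_V$ with $\mu_0|_{E_V}\to\mu_1|_V$. For $\mu_0$-almost every $x$, let $F(x)$ be the point common to the closures of all the sets $V$ such that $x\in E_V$. Each of these sets contains a point $y$ with $(x,y)\in\Gamma$, hence $(x,F(x))\in\Gamma$. Moreover, $F$ is a uniform limit of step maps whose image measures converge to $\mu_1$. Thus $F$ is an optimal map.

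\section{Kantorovich potential and Hamilton--Jacobi equations}\label{HJ}

We start the proof of Proposition \ref{exchange}. Disintegrate the two transports as $\pi_i=\int\delta_x\otimes\pi_{i,x}\,d\nu(x)$. By Alexandrov's theorem \cite[Theorem 14.25]{Vi}, there are a constant $K$ and a compact set $A$ of positive measure, contained in a chart, with the following properties. The density of $\nu$ is bounded below on $A$ by a positive number. For each $x\in A$, the measure $\pi_{i,x}$ is concentrated on $\{y\in V_i:(x,y)\in\Gamma\}$, the differential $du$ is differentiable at $x$ along its domain, with symmetric derivative $D^2u(x)$, and
\begin{equation}\label{par}
|u(x+h)-u(x)-du(x)h|\leq K|h|^2\quad\text{for }|h|\leq1/K.
\end{equation}
We set $z(x)=(x,du(x))$.

\begin{lem}\label{lip}
The map $z$ is Lipschitz on $A$, and there is $\kappa>0$ such that
$$
\Delta(x,y)\geq\kappa\,|\partial_xc(x,y)-du(x)|^2\quad\text{on }A\times Y.
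$$
\end{lem}

\begin{proof}
For close points $x,x'\in A$, the two affine approximations of $u$ given by \eqref{par} differ by $O(|x-x'|^2)$ on a ball of radius $|x-x'|$. Their slopes therefore differ by $O(|x-x'|)$. Next, the covector $e=\partial_xc(x,y)-du(x)$ is bounded on $A\times Y$, and
$$0\leq\Delta(x+h,y)\leq\Delta(x,y)+e\cdot h+O(|h|^2).$$
It suffices to take $h=-2\kappa e$ with $\kappa$ small.
\end{proof}

On $M\times N\times N$, consider the measure
$$
\theta=\int_A\delta_x\otimes\pi_{0,x}\otimes\pi_{1,x}\,dx .
$$
At $\theta$-almost every point $(x,y_0,y_1)$ we have $y_0\neq y_1$, and
\begin{equation}\label{contact}
\partial_xc(x,y_i)=du(x),\qquad\partial_{xx}c(x,y_i)\geq D^2u(x).
\end{equation}
Let $T$ be an analytic submanifold \emph{of minimal dimension} among those with $\theta(T)>0$. To \emph{shrink} $T$ is to replace it by a small coordinate box of positive measure. By minimality and cell decomposition, a definable subset of $T$ with empty interior is $\theta$-negligible. This gives a principle that will be used repeatedly:

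\smallskip
\noindent$(*)$ \emph{A definable property which holds $\theta$-almost everywhere on $T$ holds everywhere after shrinking.}
\smallskip

We may therefore assume that $y_0$ and $y_1$ range over disjoint open sets, that $\partial_xc(x,y_0)$ and $\partial_xc(x,y_1)$ have a common value $p$ on $T$, and that the map $(x,p):T\to T^*M$ has constant rank. Then $T$ is identified with $C\times B$, where $C\subset T^*M$ is an analytic submanifold and $B$ is a box, possibly reduced to a point. We keep such a product form whenever we shrink. We write $y_i=y_i(z,b)$ and
$$
Y_i(z)=\{y_i(z,b):b\in B\},\qquad z\in C.
$$
Let $A_T$ be the set of $x\in A$ such that $\delta_x\otimes\pi_{0,x}\otimes\pi_{1,x}$ charges $T$. The first marginal of $\theta|_T$ is equivalent to Lebesgue measure on $A_T$, and $z(A_T)\subset C$.

By Sard's theorem we may assume that $C\to M$ is a submersion. After a permutation of the coordinates, $C$ is then defined by $k$ equations, $0\leq k\leq n$,
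$$
H_j(x,p):=p_j-h_j(x,\tilde p)=0,\qquad j=1,\dots,k,
$$
where $\tilde p=(p_{k+1},\dots,p_n)$. We use $(x,\tilde p)$ as coordinates on $C$. Differentiating $H_j(z(x))=0$ at a density point of $A_T$ gives
\begin{equation}\label{diff}
\partial_xH_j+D^2u(x)\,\partial_pH_j=0 .
\end{equation}
As $D^2u(x)$ is symmetric, the Poisson brackets $\{H_j,H_l\}$ vanish at $z(x)$. By $(*)$, we may assume that they vanish on $C$. They depend only on $(x,\tilde p)$, so they vanish near $C$.

The Hamiltonian fields of the $H_j$ thus commute, are tangent to $C$, and span the kernel of the restriction of the symplectic form to $C$. Their integral manifolds, which we call \emph{leaves}, are locally graphs over $(x_1,\dots,x_k)$. They are also the fibres of a local analytic submersion, so that lying on the same leaf is a definable relation. Let $E(z)\subset\R^n$ be the span of the vectors $\partial_pH_j(z)$. It is a complement of $\{x_1=\dots=x_k=0\}$.

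Center the chart so that a point $(0,p^0)\in C$ lies in the support of the image of $\theta|_T$. Write $\tilde x=(x_{k+1},\dots,x_n)$. For $q$ near $\tilde p^0$, the method of characteristics gives a solution $v_q$ of the system $H_j(x,dv_q)=0$, analytic in $(x,q)$, such that
$$
v_q(0,\tilde x)=q\cdot\tilde x-(K+1)|\tilde x|^2 .
$$
The map $(x,q)\mapsto(x,dv_q(x))$ is a local diffeomorphism onto $C$. After shrinking, each $z\in C$ lies on the graph of the differential of exactly one of these functions, which we denote by $v_z$.

\begin{lem}\label{approx}
After shrinking, the following holds at every point of $T$, for $i=0,1$. The point $x$ is an approximate minimum of $c(\cdot,y_i)-v_z$, and the kernel of the Hessian of this function at $x$ is contained in $E(z)$. If $u$ is analytic, then $x$ is even a point of minimum on a fixed ball containing the projection of $T$.
\end{lem}

\begin{proof}
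Suppose first that $k<n$. The function $v_z$ also satisfies \eqref{diff}, so at $\theta$-almost every point the symmetric matrix $D^2u(x)-D^2v_z(x)$ annihilates $E(z)$. Near $(0,p^0)$ it is positive definite on $\{x_1=\dots=x_k=0\}$, because $D^2u\geq-2K$. In view of \eqref{contact}, the Hessian of $c(\cdot,y_i)-v_z$ is then non-negative, and its kernel is contained in $E(z)$. By $(*)$ we may assume this everywhere. The Hessian is non-zero, hence the critical point $x$ is an approximate minimum.

Suppose now that $k=n$. There is a single function $v$, and $E(z)=\R^n$. Consider
$$
g(x,b;x')=c(x',y_i)-v(x')-c(x,y_i)+v(x).
$$
There is nothing to prove if $g\equiv0$. Otherwise, let $d\geq2$ be the least order of vanishing of $g(x,b;\cdot)$ at $x$, as $(x,b)$ ranges over $T$. The term of degree $d$ is non-zero $\theta$-almost everywhere, and $g=O(|x'-x|^d)$ uniformly. The function $w=u-v$ satisfies
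\begin{equation}\label{w}
w(x')-w(x)\leq g(x,b;x')\quad\text{whenever }(x,y_i)\in\Gamma .
\end{equation}
Hence $|w(x')-w(x)|\leq K'|x'-x|^d$ on $A_T$, for some $K'$. Let $x\in A_T$ be a density point and let $J$ be an integer. Every $x'\in A_T$ close enough to $x$ is joined to $x$ by a chain in $A_T$ with $J$ steps of length at most $2|x'-x|/J$. Consequently
$$|w(x')-w(x)|\leq2^dK'J^{1-d}|x'-x|^d .$$
Since $J$ is arbitrary, $w(x')-w(x)=o(|x'-x|^d)$ on $A_T$. By \eqref{w} and density, the term of degree $d$ of $g$ is non-negative $\theta$-almost everywhere. We conclude by $(*)$.

Finally, if $u$ is analytic, $(*)$ gives $p=du(x)$ on $T$. Then $k=n$ and $v-u$ is constant. The property that $x$ minimizes $c(\cdot,y_i)-u$ on a fixed small ball is definable, and holds $\theta$-almost everywhere over this ball. We apply $(*)$ once more.
\end{proof}

\begin{defn}
For $z=(x,p)$ and $z'=(x',p')$ in $C$, we write $z\sim_iz'$ if these points lie on the same leaf, if
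$$
\partial_xc(x,y)=p\quad\text{and}\quad\partial_xc(x',y)=p'\qquad\text{for all }y\in Y_i(z)\cup Y_i(z'),
$$
and if $c(x',y)-c(x,y)$ is the same for all these $y$.
\end{defn}

This relation is symmetric and definable. The hypothesis on forks is used only in the next lemma.

\begin{lem}\label{arcs}
There are a box $C'\subset C$ with $\theta(C'\times B)>0$ and analytic maps $\varphi^0,\varphi^1:C'\times\,]-\epsilon,\epsilon[\,\to C$ such that $\varphi^i(z,0)=z$ and
$$z\neq\varphi^i(z,t)\sim_iz\quad\text{for }0<t<\epsilon.$$
\end{lem}

\begin{proof}
By the fact on arcs and by $(*)$, it suffices to find, in each non-empty open set $O\subset C$, a point $z$ which is an accumulation point of $\{z':z'\sim_iz\}$.

Choose $v=v_q$ such that the graph of $dv$ meets $O$, and write $\hat x=(x,dv(x))$. There is a small product $U\times B'$, with $\hat x\in O$ on $U$, on which both maps $(x,b)\mapsto(x,y_i(\hat x,b))$ have constant rank and have submanifolds $S_0$, $S_1$ as images. By Lemma \ref{approx}, these are disjoint sheets of $v$, minimizing if $u$ is analytic. So both are ruled.

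Let $\Phi_t$ be the flow which rules $S_i$. The identity
$$
\partial_xc\big(\Phi_t(x),y_i(\hat x,b)\big)=dv(\Phi_t(x))
$$
holds for small $t$, for $x$ in an open set and for $b$ in an open subset of $B$. By analyticity it holds for all $b\in B$. Apply it to $(x,t)$ and to $(x',-t)$, where $x'=\Phi_t(x)$. For each $y\in Y_i(\hat x)\cup Y_i(\hat x')$, the orbit from $x$ to $x'$ consists of critical points of $c(\cdot,y)-v$. In particular $c(x',y)-c(x,y)=v(x')-v(x)$.

The vector field lies in the kernel of the Hessian, hence in $E(\hat x)$. Since $v$ satisfies \eqref{diff}, the lift of the orbit to the graph of $dv$ is tangent to the leaves. Thus $\hat x\sim_i\hat x'$.
\end{proof}

\section{Transport rays and Fubini theorem}\label{rays}

The arcs of Lemma \ref{arcs} come from analytic potentials. We now show that they are rays for $u$. Replace $A$ by a compact subset of positive measure such that $z(A)\subset C'$, and on which $\pi_{i,x}(Y_i(z(x)))$ is bounded below by a positive number for $i=0,1$.

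\begin{lem}\label{inv}
The following holds for all small enough $t\geq0$. If $x,x'\in A$ and $x'$ is the base point of $\varphi^i(z(x),t)$, then $\varphi^i(z(x),t)=z(x')$, and
$$
\Delta(x,y)=\Delta(x',y)\quad\text{for all }y\in Y_i(z(x))\cup Y_i(z(x')).
$$
\end{lem}

\begin{proof}
Write $\varphi_t=\varphi^i(\cdot,t)=(x+\alpha_t,p+\beta_t)$. Let $a_t(z)$ be the integral of the Liouville form $p\cdot dx$ along $\tau\mapsto\varphi_\tau(z)$, $0\leq\tau\leq t$. On a convex neighborhood of $z(A)$ in $C'$, the functions $\alpha_t$, $\beta_t$ and $a_t$ are $O(t)$ in the $C^2$ norm. The arcs lie in the leaves, so Cartan's formula gives, on $C$,
\begin{equation}\label{cartan}
da_t=\varphi_t^*(p\cdot dx)-p\cdot dx=(p+\beta_t)\cdot d\alpha_t+\beta_t\cdot dx .
\end{equation}
For $y\in Y_i(z)$, the arc issued from $z$ lies in the graph of $\partial_xc(\cdot,y)$. Together with the definition of $\sim_i$, this gives
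\begin{equation}\label{action}
a_t(z)=c(x+\alpha_t(z),y)-c(x,y)\quad\text{for }y\in Y_i(z)\cup Y_i(\varphi_t(z)).
\end{equation}

Put $z=z(x)$, $z'=z(x')$, $z''=\varphi_t^{-1}(z')=(x'',p'')$ and $e=|z-z''|$. From $x+\alpha_t(z)=x'=x''+\alpha_t(z'')$ we get
$$x''-x=\alpha_t(z)-\alpha_t(z'')=O(te).$$
Expanding $a_t$ and $\alpha_t$ at $z''$ and using \eqref{cartan}, we find
\begin{align*}
a_t(z)-a_t(z'')&=(p''+\beta_t(z''))\cdot(x''-x)+\beta_t(z'')\cdot(x-x'')+O(te^2)\\
&=p''\cdot(x''-x)+O(te^2).
\end{align*}
Choose $y\in Y_i(z)$ and $y'\in Y_i(z')$ with $(x,y)\in\Gamma$ and $(x',y')\in\Gamma$. Since $z''\sim_iz'$, we have $\partial_xc(x'',y')=p''$. Hence, by \eqref{action},
\begin{align*}
\Delta(x',y)+\Delta(x,y')&=c(x',y)-c(x,y)+c(x,y')-c(x',y')\\
&=a_t(z)-a_t(z'')+c(x,y')-c(x'',y')=O(te^2).
\end{align*}
On the other hand, $\partial_xc(x',y)-du(x')$ is the difference between the covectors $\varphi_t(z)$ and $\varphi_t(z'')$, both based at $x'$. Its norm is comparable to $e$. By Lemma \ref{lip}, $\Delta(x',y)\geq\kappa'e^2$ with $\kappa'>0$ independent of $x$, $x'$ and $t$.

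For small $t$ this forces $e=0$, and then $\Delta(x',y)=0$. So $z\sim_iz'$ and $u(x')-u(x)=c(x',y)-c(x,y)$. The right-hand side does not change when $y$ ranges over $Y_i(z)\cup Y_i(z')$.
\end{proof}

Mass bound for $V_0$ can thus be moved along the arcs $\varphi^0$, and mass bound for $V_1$ along the arcs $\varphi^1$. In contrast with the case of a distance, the two families may be different. We have to combine the two motions so that the total mass at each point is unchanged.

Let $l=n+1$, and let $i(j)\in\{0,1\}$ be the parity of $j$. For $x\in A$ and $t\in[0,\delta]^l$, define
$$
z_0=z(x),\qquad z_j=\varphi^{i(j)}(z_{j-1},t_j),
$$
and let $x_j(x,t)$ be the base point of $z_j$. Let $P$ be the compact set of those $(x,t)$ for which all the $x_j$ belong to $A$. We endow it with Lebesgue measure $\ell$.

For fixed $t$, the map $x\mapsto x_j(x,t)-x$ has sup norm and Lipschitz constant $O(\delta)$ on $A$. For small $\delta$, the map $x\mapsto x_j(x,t)$ therefore has a $2$-Lipschitz inverse and takes its values in an $O(\delta)$-neighborhood $A_\delta$ of $A$. The set of $x$ with $x_j\notin A$ has measure at most $2^n|A_\delta-A|$, which tends to zero with $\delta$. We fix $\delta$ so small that $\ell(P)>0$ and that Lemma \ref{inv} applies. Each measure $x_{j\sharp}\ell$ has a bounded density, and $z_j=z(x_j)$ on $P$ by induction.

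\begin{prop}\label{fubini}
There is $G\in L^\infty(P)$ such that $x_{0\sharp}(G\ell)=x_{l\sharp}(G\ell)=0$ and
$$
\sigma:=\sum_{j=1}^{l-1}(-1)^j\,x_{j\sharp}(G\ell)\neq0 .
$$
\end{prop}

\begin{proof}
For $f\in C(A)$, let $G$ be the difference between $\sum_{j=1}^{l-1}(-1)^jf(x_j)$ and its conditional expectation given $(x_0,x_l)$. The first two conditions hold, and $\int f\,d\sigma=\int G^2d\ell$. Suppose that this vanishes for every $f$ in a countable dense set. Then, outside a negligible subset of $P$, the measure $\sum_{j=1}^{l-1}(-1)^j\delta_{x_j}$ is determined by $(x_0,x_l)$.

The leaves project injectively to $M$. So, for given $z_{j-1}$, the analytic curve $t_j\mapsto x_j$ is not constant, and it is finite-to-one on $[0,\delta]$. It follows that the points $x_j$ are almost surely distinct, and that they determine $t$ up to finitely many choices. The map $(x_0,x_l)$ is therefore finite-to-one on a subset of full measure of $P$.

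For some $x$, the analytic map $t\mapsto x_l(x,t)$ is then finite-to-one on a subset of positive measure of $\R^{n+1}$. Near almost every point, this map has constant rank at most $n$. In suitable coordinates it does not depend on the first variable, and Fubini's theorem gives a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exchange}]
Define non-negative measures on $A\times A$ by
$$
\gamma_i=\sum_{1\leq j\leq l,\ i(j)=i}\Big((x_{j-1},x_j)_\sharp(G^+\ell)+(x_j,x_{j-1})_\sharp(G^-\ell)\Big).
$$
Their marginals have bounded densities. The second marginal of $\gamma_i$ minus the first is $(-1)^i\sigma$. Let $\pi'_{i,x}$ be the normalized restriction of $\pi_{i,x}$ to $Y_i(z(x))$. For small $\eta>0$, the measure
$$
\pi_i+\eta\int(\delta_{x'}-\delta_x)\otimes\pi'_{i,x}\,d\gamma_i(x,x')
$$
is non-negative. It is concentrated on $\Gamma$ by Lemma \ref{inv}, and its marginals are $\nu+(-1)^i\eta\sigma$ and $\lambda_i$. Replacing $G$ by $-G$ changes the sign of $\sigma$. So $g=\eta\,d\sigma/d\nu$ has the required properties.
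\end{proof}

This proves Theorem \ref{suff}, and the implication $1\Rightarrow2$ of Theorem \ref{nec}.

\section{Nikodym sets for analytic families}\label{nikodym}

\begin{lem}\label{noneff}
Assume that the domain $\Omega$ of $R$ has connected fibres over $x$, and that $R$ is not effective. Near almost every point of the projection of $\Omega$, there is a nowhere vanishing analytic vector field $\xi(x)$ such that $\partial_xR(x,s)\xi(x)=0$ for all $s$.
\end{lem}

\begin{proof}
Let $r<n$ be the largest rank in $x$ reached by the jets of $R$. Some jet has rank $r$ on an open set of full measure. Near a point $(x_0,s_0)$ of this set, choose $\xi(x)$ in the kernel of its differential at $(x,s_0)$. By maximality of $r$, we have $\partial_x\partial_s^\alpha R(x,s_0)\xi(x)=0$ for every $\alpha$. We conclude by analyticity in $s$.
\end{proof}

In this situation, a set $A$ as in Theorem \ref{nik} meets each local orbit of $\xi$ at most once, so it is negligible. It remains to construct $A$ when $R$ is effective.

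We use the following theorem of Falconer \cite{Fa}. Let a subset be prescribed in each line through the origin of $\R^2$, the union of these subsets being measurable. There is a Borel set whose orthogonal projection on each line contains the prescribed subset, and differs from it by a null set for almost every line. We denote by $L_{\tau,b}$ the line $\{(t,b+\tau t):t\in\R\}$.

\begin{lem}\label{blind}
Let $I$ and $J$ be disjoint compact subsets of $\R$, and let $\epsilon>0$. There are a compact set $W_0\subset\R^2$ and an open neighborhood $W$ of $W_0$ such that both sets
$$
\{(\tau,b)\in I\times[0,1]:L_{\tau,b}\cap W_0=\emptyset\},\qquad\{(\tau,b)\in J\times\R:L_{\tau,b}\cap W\neq\emptyset\}
$$
have measure less than $\epsilon$.
\end{lem}

\begin{proof}
By Falconer's theorem, some Borel set meets all lines with slope in $I$ and almost no line with slope in $J$. Measurable selection and Lusin's theorem give a compact subset $W_0$ satisfying the first condition. The parameters in $J\times\R$ of the lines meeting the closed $\delta$-neighborhood of $W_0$ form compact sets, which decrease to a null set as $\delta\to0$.
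\end{proof}

Let $L$ be an order for which the jet of $R$ is generically an immersion. Consider the finitely many pairs $(f,f')$, where $f$ is a component of some $\partial_s^\alpha R$ with $|\alpha|<L$, and $f'=\partial f/\partial s_a$ for some $a$. Call the pair \emph{degenerate} if $d_xf\wedge d_xf'\equiv0$.

After reducing $U$ and $V$, we may assume that the jet of order $L$ is injective on $U$ for each $s\in V$. We may also assume that $f'$ is a function of $(f,s)$ for each degenerate pair. This is clear if $d_xf\equiv0$. Otherwise, it holds near any point where $f$ can be taken as one of the coordinates in $x$.

We now use Baire's theorem, as was done for related sets in \cite{Ko,CCHK}. Fix a closed cube $Q\subset U$, and let $\mathcal S$ be the space of measurable maps from $Q$ to a closed ball in $V$, with the complete $L^1$ distance. For a non-degenerate pair and $\eta>0$, let $\mathcal O(f,f',\eta)$ be the set of $s\in\mathcal S$ having a representative which is continuous on a compact set $A\subset Q$, with $|Q-A|<\eta$ and, for all $x,x'\in A$,
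\begin{equation}\label{imp}
f(x',s(x))=f(x,s(x))\ \Longrightarrow\ |f'(x',s(x))-f'(x,s(x))|<\eta .
\end{equation}

\begin{lem}
The set $\mathcal O(f,f',\eta)$ is open and dense in $\mathcal S$.
\end{lem}

\begin{proof}
By compactness, \eqref{imp} survives a uniformly small change of $s$ on $A$. A map close to $s$ in $L^1$ is continuous and uniformly close to $s$ on a compact subset of $A$ of nearly full measure. This proves openness.

For density, it suffices to approximate a map which takes a constant value $s_q$, interior to the ball, on each cube $q$ of a finite subdivision of $Q$. We may assume that $x\mapsto(f,f')(x,s_q)$ is a submersion almost everywhere, since this is true for almost every value of $s_q$. Subdividing further, we may assume that $|f'(x,s_q)-\tau_q|\leq\eta/4$ on $q$, for some number $\tau_q$.

Fix $q$. For $0<h\leq1$ and $x\in Q$, let $\tau(x)=f'(x,s_q)$, and let $b(x)$ be the fractional part of $f(x,s_q)/h$. Denoting by $e_a$ the $a$-th basis vector, we have, uniformly for bounded $t$,
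\begin{equation}\label{mod}
f(x,s_q+hte_a)/h=b(x)+\tau(x)t+O(h)\quad\text{modulo }1 .
\end{equation}
The image of Lebesgue measure on $Q$ by $(f,f')(\cdot,s_q)$ has a compactly supported density $\rho$. Its image by $(\tau,b)$ has the density $h\sum_{j\in\mathbb Z}\rho(h(j+b),\tau)$. If $\rho$ is bounded, this is bounded independently of $h$. By truncation of $\rho$, there is in general a function $\omega$, independent of $h$ and tending to zero at zero, such that sets of measure at most $\epsilon$ have preimages by $(\tau,b)$ of measure at most $\omega(\epsilon)$.

Apply Lemma \ref{blind} with
$$I=[\tau_q-\eta/4,\tau_q+\eta/4],\qquad J=\{\tau\in\tau(Q):|\tau-\tau_q|\geq\eta/2\}.$$
For $x\in q$ outside a set of measure at most $\omega(\epsilon)$, there is a least number $t(x)$ such that $(t(x),b(x)+\tau(x)t(x))\in W_0$. Set $t(x)=0$ elsewhere, and define $s(x)=s_q+ht(x)e_a$ on $q$.

Suppose that \eqref{imp} fails for a non-exceptional $x\in q$ and some $x'\in Q$. If $h$ is small, then $\tau(x')\in J$, and by \eqref{mod} the line $L_{\tau(x'),b(x')+j}$ meets $W$ for some integer $j$. So $x'$ belongs to a set of measure at most $\omega(\epsilon)$ which does not depend on $x$.

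We do this for each cube. We choose first $\epsilon$ so that all the exceptional sets together have measure less than $\eta$, and then $h$ as small as we please. Lusin's theorem gives a suitable compact set $A$ in their complement, and $s$ is $O(h)$-close to the initial map.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{nik}]
Take $s$ in all the sets $\mathcal O(f,f',2^{-j})$. For $j_0$ large, the intersection of the corresponding compact sets over all non-degenerate pairs and all $j\geq j_0$ has positive measure. Let $A$ be a compact subset of positive measure on which the representatives of $s$ agree and are continuous. For $x,x'\in A$ and for every pair, degenerate or not, the equality $f(x',s(x))=f(x,s(x))$ implies the same equality for $f'$. So if $R(x',s(x))=R(x,s(x))$, the jets of order $L$ agree by induction, and $x'=x$.
\end{proof}

\section{Problems without an optimal map}\label{nomap}

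We prove the implication $2\Rightarrow1$ of Theorem \ref{nec}. Let $(S_0,S_1)$ be a minimizing fork of $v:U\to\R$, where $S_1$ is not ruled.

Localize near a point where the projection $S_1\to N$ has locally constant rank. We may assume that this projection is a submersion onto an analytic submanifold $N'$, and that $S_0$ contains the graph of an analytic map $y_0:U\to N$ whose values avoid $N'$. Using local sections of $S_1\to N'$, we see that $\psi(y)=\min_U(c(\cdot,y)-v)$ is analytic on $N'$. The function $g=c-v-\psi$ is analytic and non-negative on $U\times N'$. Its zero set $Z$ contains $S_1$, but it may be larger.

Restrict to coordinate boxes and decompose $Z$ into cells, with $x$ as the first variables. Replace $U$ by a small ball contained in an open cell of the base and in the projection of $S_1$. Then $Z$ is a finite union of graphs
$$D=\{(x,s,R(x,s)):(x,s)\in\Omega\},$$
where $\Omega$ is open, with non-empty connected fibres over $U$. These graphs are locally closed, so those having non-empty interior in $Z$ have a dense union. Hence the closure of one of the latter, say $D$, contains a non-empty open subset $S'$ of $S_1$.

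\begin{lem}
The map $R$ associated with $D$ is effective.
\end{lem}

\begin{proof}
If it is not, Lemma \ref{noneff} gives a vector field $\xi$ near some point $x_0$ of the projection of $S'$. Its flow $\Phi_t(x)$ is defined for $|t|<\epsilon$ and $x$ near $x_0$. For such $x$ and $(x,y)\in D$, we have $g(\Phi_t(x),y)=0$ for small $t$, and hence for $|t|<\epsilon$ by analyticity. By continuity the same holds on $S'$, for $x$ near $x_0$. The zeros of $g$ are critical points, so $S_1$ is ruled, which is a contradiction.
\end{proof}

Near a point of $D$ which is interior in $Z$, choose a box $U'\times V\times V'$ such that $R(U'\times V)\subset V'$, and in which $Z$ coincides with $D$. Theorem \ref{nik} gives a compact set $A\subset U'$ of positive measure and a continuous map $y_1(x)=(s(x),R(x,s(x)))$ such that, for $x,x'\in A$,
\begin{equation}\label{private}
g(x',y_1(x))=0\iff x'=x .
\end{equation}
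Let $\mu_0$ be the normalized Lebesgue measure on $A$, and let
$$\mu_1=\tfrac12\,y_{0\sharp}\mu_0+\tfrac12\,y_{1\sharp}\mu_0 .$$
The plan which sends half of the mass at $x$ to each $y_i(x)$ shows that $v$ is an analytic Kantorovich potential.

By \eqref{private}, in any optimal plan the mass arriving at $y_1(x)$ comes from $x$. The restriction of this plan to $M\times y_1(A)$ therefore has first marginal $\mu_0/2$. For the plan of a map, this marginal would be the restriction of $\mu_0$ to a Borel set. So there is no optimal map, and Theorem \ref{nec} is proved.

\section{Special cases and examples}\label{cases}

\begin{proof}[Proof of Theorem \ref{exact}]
By Theorems \ref{suff} and \ref{nec}, the equivalence follows once we know that a cost with a fork has a minimizing one.

\smallskip\noindent\emph{Case (a).} Suppose that the rank is less than $n$. By the constant rank theorem, near each point of $M\times N$ there is an analytic relation $H(x,\partial_xc(x,y))=0$ with $\partial_pH\neq0$. Near a point of a sheet, $v$ solves the same equation. The graphs of $dv$ and of $\partial_xc(\cdot,y)$ are invariant under the Hamiltonian flow, so the field $\partial_pH(x,dv(x))$ rules the sheet. There is no fork. A twisted cost has no fork either.

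Suppose that the rank is $n$, and that $\partial_xc(0,y_0)=\partial_xc(0,y_1)=p$ in some chart, with $y_0\neq y_1$. Take $v(x)=p\cdot x-K|x|^2$ with $K$ large. The implicit function theorem gives analytic maps $y_i(x)$ near $y_i$ with $\partial_xc(x,y_i(x))=dv(x)$. On a small ball, the functions $c(\cdot,y_i(x))-v$ are strictly convex. The two graphs form a minimizing fork.

\smallskip\noindent\emph{Cases (b) and (c).} Let $S$ be a sheet which is not ruled. It cannot be open in $U\times N$, for then $c(\cdot,y)-v$ would be locally constant. Nor can it have dimension $n$. It would then be locally the graph of a map of rank at most $m<n$, and a vector field tangent to the level sets of this map would rule it. So the fibres of $S\to U$ have dimension between $1$ and $m-1$. In particular there is no fork if $m=1$. In general, it suffices to find an open piece of $S$ which is minimizing, because it contains two disjoint open pieces with the same projection.

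In case (b), the tangent space to the fibre of $S\to U$ is the whole kernel of $\partial_{xy}c$. Let $Q=\partial_{xx}c-D^2v\geq0$. Differentiating $\partial_xc=dv$ gives
$$Q\xi+\partial_{xy}c\,\eta=0\quad\text{for }(\xi,\eta)\in TS.$$
If $Q\xi=0$, lift $\xi$ to $(\xi,\eta)\in TS$. Then $\eta$ lies in the kernel of $\partial_{xy}c$, hence $(\xi,0)\in TS$. Near a point where $S\to N$ has constant rank, the fibres $S^y$ of this projection are thus manifolds of critical points of $c(\cdot,y)-v$, with a Hessian which is positive definite in the transverse directions. The function is constant on $S^y$ and convex on transverse discs of uniform size. So $S$ is minimizing near this point.

In case (c), $S$ is locally a graph $r=R(x,s)$, and $R$ is effective by Lemma \ref{noneff}. Near a point where $\partial_xR\neq0$, the projection $S\to N$ is a submersion. The function $c-v$ is constant on its fibres, so it coincides on $S$ with an analytic function $\psi(y)$. The difference $c-v-\psi$ is not identically zero, since $S$ is not ruled. Near a generic point of $S$ it therefore has the form $b\,(r-R)^d$ with $b\neq0$. As the points of $S$ are approximate minima, $d$ is even and $b>0$. This is \eqref{normal}, and this piece of $S$ is minimizing.

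Conversely, \eqref{normal} makes the graph of $R$ a minimizing sheet. If it were ruled, $R(\cdot,s)$ would be constant along the rays on an open set of $(x,s)$, and $R$ would not be effective. Two disjoint pieces of it form a minimizing fork. This last argument is valid for every $n$.
\end{proof}

\noindent\textbf{A harmless fork.} Let $M=\R^2$, and let $N$ consist of two copies of $\R^2$. Put $c=0$ on the first copy, and $c=(x_2-y_2)^2-(x_1-y_1)^4$ on the second. For $v=0$, the diagonal of the second copy is a sheet which is not ruled, so there is a fork.

The cost is nevertheless solvable. If $\mu_1$ charges both copies, there is a Kantorovich potential $\min(a,u_1)$, where the constant $a$ comes from the first copy and $u_1$ from the second. At almost every point of $\{u_1=a\}$ we have $du_1=0$. The corresponding target is then $y=x$, and $u_1(x_1+t,x_2)\leq a-t^4$ for all $t$. By Fubini's theorem, $\{u_1=a\}$ is negligible. So an optimal plan sends almost every point into a single copy. On the second copy the cost is twisted, and on the first any transport map is optimal.

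\medskip
\noindent\textbf{A smooth cost with rays.} The following example, in the spirit of Losert's extreme doubly stochastic measures \cite{Lo}, shows why analyticity is needed in section \ref{rays}.

Let $A_0\subset\,]0,1[^2$ be compact, totally disconnected and of positive measure. Let $\chi_j\in C_c^\infty(\R^2)$ be functions whose restrictions to $A_0$ enumerate the indicators of its clopen subsets. Choose integers $q_j$ with $\sum1/q_j<|A_0|$, and put $\epsilon_j=1/(q_1\cdots q_j)$. If the $q_j$ grow fast enough, $h=\sum\epsilon_j\chi_j$ is smooth and $|dh|<1$. The functions $f_0=x_2$ and $f_1=x_2-h$ are then submersions.

Let $d_j(\tau)\in\{0,\dots,q_j-1\}$ be the digits of the expansion $\tau=\sum d_j(\tau)\epsilon_j$. The set $A$ of points of $A_0$ at which no digit of $x_2$ vanishes has positive measure. On $A$, the subtraction of $h$ involves no carry, so that
$$\chi_j=d_j\circ f_0-d_j\circ f_1 .$$
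Let $N$ consist of two lines, with $c(x,y)=(y-f_i(x))^2$ on the $i$-th line. The mixed Hessian has constant rank one, and the level curves of the $f_i$ are rays. Let $\mu_0$ be the normalized Lebesgue measure on $A$, and let $\mu_1$ equal $\frac12f_{i\sharp}\mu_0$ on the $i$-th line.

The optimal cost is zero. If an optimal map sent exactly the set $E$ to the line $i=0$, the signed measure $(1_E-\frac12)\mu_0$ would have zero image under both $f_0$ and $f_1$. It would annihilate every $\chi_j$, and hence vanish. This is impossible, so there is no optimal map.

\end{document}
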